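# Tight Update Costs for Online Collective Inference in Smooth, Strongly Convex Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much work it takes to keep a near-optimal MAP state of a templated graphical model while the model is updated. The state is an explicitly stored point of $[0,1]^n$, and the MAP objective is smooth and strongly convex with bounded partial derivatives.

For models of bounded degree and arity under local updates, we show that the optimal amortized time for keeping regret at most $\varepsilon$ is $\Theta((n/\varepsilon)^\theta)$, whenever this quantity lies between a constant and $n$. The exponent $\theta<1$ is an explicit function of the degree, arity and condition number. The lower bound is unconditional, uses a fixed probabilistic soft logic program, and applies to methods that know all future updates.

We then compare with the fewest value changes, $\mathrm{OPT}$, that keep regret $\varepsilon$ on the given sequence. For fixed regularity and accuracy parameters, and without restricting degrees or updates, a deterministic online algorithm keeps regret $(1+\delta)\varepsilon$ with $O(\log n)(n+\mathrm{OPT})$ changes. The logarithm is necessary, even for randomized algorithms that are allowed any constant multiple of the regret.

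## 1. Introduction

Systems that make joint predictions usually store them and revise them as data arrive. When one user in a social network discloses an attribute, the best estimates for that user's friends move, then those for their friends, and so on. Most of these movements are tiny, but the neglected ones add up over a long run of updates. A system has to decide which stored values to revise, and when.

Dickens et al. (2021) formalize this task as *online collective inference* in templated graphical models. Their context-aware grounding instantiates only the potentials that an update changes, and their stability theorem shows that the previous maximum a posteriori (MAP) state is a good warm-start. Inference itself still makes passes over the whole model, and the speedup they report is typically two to five times. We ask how large the speedup can be for any method that stores its predictions.

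We work with their main hypotheses: the objective is $\alpha$-strongly convex and $\beta$-smooth, and its derivatives are bounded. Suppose that each potential involves at most $k$ of the $n$ unobserved variables, that each variable interacts with at most $d$ groups of others, and that updates are local. With $b=(d-1)(k-1)\ge2$ and $Q=\beta/\alpha$, the worst-case cost is governed by the exponent

$$\theta=\frac{\ln b}{\ln b+2\ln\frac{\sqrt Q+1}{\sqrt Q-1}}. \tag{1}$$

At constant regret, the best speedup that can be guaranteed over one pass per update is $\Theta(n^{1-\theta})$. For pairwise models of degree three with $Q=9$, the exponent is $1/3$. For $d=10$, $k=3$ and $Q=100$, it is already about $0.88$.

A worst-case bound says little about a particular stream of updates. We therefore also determine how closely an online method can follow the cheapest schedule of revisions for the stream it actually receives.

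Under these hypotheses, and with the parameters fixed, we contribute the following: 1) an $\Omega((n/\varepsilon)^\theta)$ lower bound on the number of values changed per update at regret $\varepsilon$, in the range where this lies between a constant and $n$, 2) a deterministic algorithm with matching amortized time, which allows nonquadratic potentials, box constraints and structural updates, 3) an $\Omega(\log n)$ lower bound, at fixed regret, on the ratio between online and clairvoyant numbers of changes, 4) a deterministic algorithm attaining this ratio with an arbitrarily small constant-factor loss in regret and no sparsity assumption, and 5) examples in probabilistic soft logic (PSL) showing that label propagation can need almost $\sqrt n$ changes per update, and that without smoothness $\Omega(n)$ can be needed.

## 2. Online Collective Inference

We first describe the models and updates, and then the costs that we measure.

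### 2.1. Models and Updates

A templated graphical model is grounded by instantiating a fixed set of template factors on data. Only the resulting MAP objective matters here. We absorb weights and observed values into the potentials and write them on the negative log scale. After $t$ updates, the regularized objective is

$$H_t(y)=\frac\alpha2\|y\|^2+\sum_{\psi\in\Phi_t}\psi(y),\qquad y\in[0,1]^n .$$

Norms are Euclidean unless stated otherwise. An update may change observed values or add or delete potentials. A variable that is currently absent from the model occurs in no potential, so $n$ is a known bound on the number of unobserved variables.

**Assumption 1 (Regularity).** *Every potential is convex and differentiable on $\mathbb R^n$. Every $H_t$ is $\beta$-smooth, where $\beta>\alpha>0$, and $|\partial_iH_t|\le L$ on $[0,1]^n$ for all $i$.*

The *scope* of a potential is its set of unobserved variables. Two variables are *adjacent* if they share a scope.

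**Assumption 2 (Sparsity).** *Every scope has at most $k$ variables. Every variable lies in at most $d$ distinct scopes of size at least two. Every update alters the potentials of a single scope.*

Allowing any fixed number of scopes per update would change only constants. We take $d,k\ge2$ with $b=(d-1)(k-1)\ge2$, and put

$$Q=\frac\beta\alpha,\qquad q=\frac{\sqrt Q-1}{\sqrt Q+1},\qquad \lambda=\frac{\ln b}{\ln q^{-2}},\qquad \theta=\frac{\lambda}{1+\lambda}.$$

### 2.2. Regret and Cost

**Definition 1 (Regret).** *The regret of a state $y$ at time $t$ is $R_t(y)=H_t(y)-H_t(y^*)$, where $y^*$ minimizes $H_t$ over $[0,1]^n$.*

Strong convexity gives

$$R_t(y)\ge\frac\alpha2\|y-y^*\|^2. \tag{2}$$

**Definition 2 (Writes).** *A sequence of states $y^0,\dots,y^T$ makes one write for each pair $(i,t)$ with $y^t_i\ne y^{t-1}_i$. It keeps regret $\varepsilon$ if $R_t(y^t)\le\varepsilon$ for all $t$. Given $H_0,\dots,H_T$, the least number of writes that keeps regret $\varepsilon$ is denoted $\mathrm{OPT}_\varepsilon$.*

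Thus $n+\mathrm{OPT}_\varepsilon$ is the clairvoyant cost including the initial assignment. An *online* method chooses $y^t$ knowing only $H_0,\dots,H_t$. Any method that stores its state explicitly spends at least one unit of time per write.

Our running times count real arithmetic operations. The sum of the potentials on one scope, and its gradient, are assumed to take constant time to evaluate.

## 3. Worst-Case Cost of Online Inference

In this section, hidden constants depend only on $\alpha,\beta,L,d,k$. We assume

$$n\ge2,\qquad n^{-1/\lambda}\le\varepsilon\le\alpha q^2n/64, \tag{3}$$

and write $B=(n/\varepsilon)^\theta$. In this range, $B=\Omega(1)$ and $B\le n$.

### 3.1. Lower Bound

The hard models consist of many copies of one component. No single update has to be propagated far, but a sweep through all the copies does.

**Lemma 1.** *Suppose a component has an $\alpha$-strongly convex objective, one observed variable $x$, and at most $2\ell\le n$ unobserved variables. Suppose the MAP values of $\ell$ of them differ by at least $\Delta$ between $x=0$ and $x=1$, where $\Delta^2\ge64\varepsilon/(\alpha n)$. Then there is a sequence of evidence updates to disjoint copies of the component, on $n$ variables in all, with the following property. For every $T\ge n$, any random states whose expected regret is at most $\varepsilon$ at every time make at least $T\ell/8$ expected writes in the first $T$ updates.*

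*Proof.* Take $\lfloor n/(2\ell)\rfloor$ copies and leave the other variables isolated. At least $n/4$ variables belong to the distinguished sets of size $\ell$. A *sweep* flips each observed variable once, and we repeat sweeps indefinitely.

If a distinguished variable is not written during a sweep, its squared errors at the two ends of the sweep sum to at least $\Delta^2/2$. By (2), the expected total squared error at the two ends is at most $4\varepsilon/\alpha$. The expected number of unwritten distinguished variables is therefore at most $8\varepsilon/(\alpha\Delta^2)\le n/8$.

So each sweep has at least $n/8$ expected writes. The first $T$ updates contain at least $T\ell/n$ complete sweeps. □

Our component spreads the tridiagonal quadratic of Nesterov (2004) over the levels of a tree.

**Definition 3 (Tree Model).** *Take a rooted tree of depth $r$ in which every nonleaf $v$ has $d-1$ groups of $k-1$ children. Let $w=(\beta-\alpha)/4$. The potentials are $\frac w2(x-y_{\rm root})^2$, the term $\frac w2(1-q)y_v^2$ for each leaf $v$, and*

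$$\frac w2\Big(\frac{y_v}{\sqrt{d-1}}-\frac1{\sqrt{k-1}}\sum_{u\in G}y_u\Big)^2 \tag{4}$$

*for each group $G$ of children of each nonleaf $v$.*

**Lemma 2.** *For $x\in[0,1]$, the tree model satisfies Assumptions 1 and 2 with $L=\beta\sqrt b$. Its MAP value at depth $j$ is $x\,q^{j+1}b^{-j/2}$.*

*Proof.* Assumption 2 holds by construction. The square in (4) is at most $2y_v^2/(d-1)+2\sum_{u\in G}y_u^2$. Summing over all potentials bounds the Hessian by $(\alpha+4w)I=\beta I$. On the cube, the linear form in (4) has absolute value at most $\sqrt{k-1}$. Hence $|\partial_iH|\le\alpha+w(1+\sqrt b)\le\beta\sqrt b$.

The minimizer over all real vectors is unique, so by symmetry it is constant on each level. Write its value at depth $j$ as $z_jb^{-j/2}$. There are $(d-1)b^j$ groups directly below depth $j$, and the objective becomes

$$\frac\alpha2\sum_{j=0}^rz_j^2+\frac w2\Big[(x-z_0)^2+\sum_{j=0}^{r-1}(z_j-z_{j+1})^2+(1-q)z_r^2\Big].$$

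With $z_{-1}=x$ and $z_{r+1}=qz_r$, the stationarity equations are

$$\alpha z_j+w(2z_j-z_{j-1}-z_{j+1})=0,\qquad 0\le j\le r.$$

Since $q+q^{-1}-2=4/(Q-1)=\alpha/w$, they are solved by $z_j=xq^{j+1}$. The corresponding state lies in the cube. □

**Theorem 1.** *Let $L\ge\beta\sqrt b$ and assume (3). There is a sequence of evidence updates satisfying Assumptions 1 and 2 on which, for every $T\ge n$, keeping expected regret at most $\varepsilon$ takes $\Omega(T(n/\varepsilon)^\theta)$ expected writes in the first $T$ updates. This holds even if the sequence is known in advance.*

*Proof.* Let $r\ge0$ be the largest integer with

$$2b^r\le n\qquad\text{and}\qquad (b/q^2)^r\le\frac{\alpha q^2n}{64\varepsilon}.$$

It exists by (3). Since $(b/q^2)^\theta=b$ and $B\le n$, we have $b^r=\Omega(B)$. The tree model of depth $r$ has fewer than $2b^r$ variables. Apply Lemma 1 to its leaves, with $\ell=b^r$ and $\Delta=q^{r+1}b^{-r/2}$. □

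### 3.2. Local Repair

To match Theorem 1, we must control the errors of many truncated corrections to a nonlinear problem. We do this by keeping each state exactly optimal for a tilted objective, because tilts add linearly.

**Definition 4 (Residual).** *A state $y$ has residual $g$ for a function $F$ if it minimizes $F-\langle g,\cdot\rangle$ over $[0,1]^n$.*

If $y$ has residual $g$ for $H_t$, strong convexity of the tilted objective gives

$$R_t(y)\le\langle g,y-y^*\rangle-\frac\alpha2\|y-y^*\|^2\le\frac{\|g\|^2}{2\alpha}. \tag{5}$$

For the next two lemmas, Assumptions 1 and 2 hold, $F$ is $H_t$ plus a linear function, and $u^*$ minimizes $F$ over the cube. A state $u$ has residual $f$ for $F$, and $f$ is supported on a set $S$. Let $S_s$ be the set of variables within distance $s$ of $S$, so that $|S_s|=O(|S|b^s)$. Projection onto the cube is denoted $\Pi$.

The first lemma extends the Chebyshev argument of Demko et al. (1984) to box constraints without loss in the rate.

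**Lemma 3.** *We have $\|u-u^*\|\le\|f\|/\alpha$. For every $s\ge0$, the part of $u-u^*$ outside $S_s$ has norm at most $2q^{s+1}\|f\|/\alpha$.*

*Proof.* Put $h=u-u^*$. We can write $\nabla F(u)-\nabla F(u^*)=Mh$, where $M$ is symmetric, has spectrum in $[\alpha,\beta]$, and vanishes at distinct nonadjacent pairs. If $F$ is twice continuously differentiable, take the average Hessian on the segment. In general, mollify $F$, which preserves these three properties, and take a limit point of the resulting matrices.

Let $c=(\alpha+\beta)/2$. Optimality gives

$$u=\Pi\big(u-(\nabla F(u)-f)/c\big),\qquad u^*=\Pi\big(u^*-\nabla F(u^*)/c\big).$$

In each coordinate, $\Pi$ is nondecreasing and 1-Lipschitz. So there is a diagonal matrix $D$ with entries in $[0,1]$ such that $h=D^2\big((I-M/c)h+f/c\big)$. Set $v=D\big((I-M/c)h+f/c\big)$. Then $h=Dv$ and

$$Av=Df,\qquad\text{where }A=cI-D(cI-M)D.$$

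Since $\|cI-M\|\le(\beta-\alpha)/2$, the matrix $A$ also has spectrum in $[\alpha,\beta]$. Thus $\|h\|\le\|v\|\le\|f\|/\alpha$.

A scaled Chebyshev polynomial $p$ of degree $s+1$ has $p(0)=1$ and $|p|\le2q^{s+1}$ on $[\alpha,\beta]$. The vector $v-p(A)v$ is a polynomial of degree $s$ in $A$ applied to $Df$. It is supported on $S_s$, because $A$ vanishes at distinct nonadjacent pairs. Outside $S_s$, therefore, $v$ agrees with $p(A)v$, whose norm is at most $2q^{s+1}\|f\|/\alpha$. Finally, $|h_i|\le|v_i|$ for every $i$. □

The projected gradient step $Pv=\Pi(v-\nabla F(v)/\beta)$ is a $(1-1/Q)$-contraction with fixed point $u^*$. By the optimality condition for the projection, $Pv$ has the residual

$$e=\nabla F(Pv)-\nabla F(v)-\beta(Pv-v),\qquad \|e\|\le2\beta\|Pv-v\|\le4\beta\|v-u^*\|. \tag{6}$$

**Lemma 4.** *For every integer $r\ge0$, in time $O(|S|b^r)$ one can modify $u$ in place and compute a residual $e$ of the new state for $F$ with $\|e\|\le16Q^2q^{r}\|f\|$.*

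*Proof.* Let $P_sv$ equal $Pv$ on $S_s$ and $u$ elsewhere. Lemma 3 gives

$$\|P_sv-u^*\|\le(1-1/Q)\|v-u^*\|+2q^{s+1}\|f\|/\alpha .$$

Fix a constant $K$ with $(1-1/Q)^K\le q/2$. Starting from $u$, apply $P_s$ exactly $K$ times for each $s=0,\dots,r$ in turn. The distance $\delta_s$ to $u^*$ after stage $s$ satisfies

$$\delta_s\le\frac q2\delta_{s-1}+2Qq^{s+1}\frac{\|f\|}\alpha,\qquad \delta_{-1}\le\frac{\|f\|}\alpha.$$

By induction, $\delta_s\le4Qq^{s+1}\|f\|/\alpha$.

Let $v$ be the last iterate. Return $Pv$ with the residual (6), which has the stated norm. Outside $S_{r+1}$ we have $v_i=u_i$, $\partial_iF(v)=\partial_iF(u)$ and $f_i=0$, so $(Pv)_i=u_i$ there. Consequently $e$ is supported on $S_{r+2}$. The total time is $O(\sum_{s\le r+2}|S|b^s)=O(|S|b^r)$. □

**Theorem 2.** *Suppose Assumptions 1 and 2 and (3) hold. Given a state of regret at most $\varepsilon$ for $H_0$, a deterministic online algorithm keeps regret $\varepsilon$ through any $T$ updates in total time $O(n+T(n/\varepsilon)^\theta)$.*

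*Proof.* Choose $J\ge0$ with $2^J\le n/B<2^{J+1}$, and work in phases of $2^J$ updates. We count time from the start of the phase.

A phase begins with regret at most $\varepsilon$. By (2) and (6), a constant number of full projected gradient steps gives a state $y^0$ with a residual $g^0$ of norm at most $\frac12\sqrt{2\alpha\varepsilon}$. This takes time $O(n)$.

*Schedule.* The *level* of a time $1\le t\le2^J$ is the largest $j$ with $2^j\mid t$. Its *parent* is $p=t-2^j$. Suppose $y^p$ has residual $g^p$ for $H_p$. Optimality depends only on the gradient at the point, so $y^p$ has residual

$$f=\nabla H_t(y^p)-\nabla H_p(y^p)$$

for $F=H_t-\langle g^p,\cdot\rangle$. This vector plays the role of the delta model gradient of Dickens et al. (2021). It is supported on at most $k2^j$ variables, and $\|f\|\le2L\sqrt{k2^j}$.

Let $c_0>0$ be a small constant.

- If $2^j\le c_0\varepsilon$, the level is *idle*. Set $y^t=y^p$ and $e=f$.
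- Otherwise, obtain $y^t$ and $e$ from $y^p$ by Lemma 4. Use the least radius $r_j$ with $q^{2r_j}2^j\le c_0\varepsilon\,2^{(j-J)/2}$.

In both cases, $y^t$ has residual $g^t=g^p+e$ for $H_t$.

*Regret.* The chain of parents from $t$ to $0$ meets each level at most once. Therefore

$$\|g^t-g^0\|\le2L\sqrt k\sum_{j:\,2^j\le c_0\varepsilon}2^{j/2}+32Q^2L\sqrt{kc_0\varepsilon}\sum_{j\le J}2^{(j-J)/4}=O(\sqrt{c_0\varepsilon}).$$

For small enough $c_0$ this is at most $\frac12\sqrt{2\alpha\varepsilon}$. Then (5) gives regret at most $\varepsilon$.

*Time.* An idle time is the parent only of idle times, so its residual need not be computed. The parent of $t$ is $t-1$ or an ancestor of $t-1$. We recover its state and residual from a stack of logged changes, undoing each change at most once.

A non-idle level $j$ occurs at most once per $2^j$ updates and costs $O(2^jb^{r_j})$ each time. Here $r_j\ge1$, and its minimality gives

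$$b^{r_j}=(q^{-2r_j})^\lambda=O\big((2^{(j+J)/2}/\varepsilon)^\lambda\big).$$

Summing over $j\le J$, repairs cost $O((2^J/\varepsilon)^\lambda)=O((n/\varepsilon)^{(1-\theta)\lambda})=O(B)$ per update. Restarts after the first cost $O(n/2^J)=O(B)$ per update. □

In particular, a small regret $\varepsilon'$ per variable, $\varepsilon=\varepsilon'n$, costs $\Theta(\varepsilon'^{-\theta})$ per update once $n$ is large.

## 4. Competitive Online Inference

We now compare an online method with $\mathrm{OPT}_\varepsilon$ on each individual sequence.

### 4.1. Lower Bound

Evidence that becomes gradually more precise is cheap for a clairvoyant method, which writes the final value at once. An online method must write at a constant fraction of the scales.

**Theorem 3.** *Fix $\alpha<\beta$, $\varepsilon>0$ and $C\ge1$. Let $a=\lceil64C\rceil$, let $n$ be sufficiently large, and put $h=\lfloor\log_a(n/2)\rfloor$. Consider $n$ disjoint tree models of depth zero. Suppose a randomized online algorithm has expected regret at most $C\varepsilon$ at every time on every sequence of evidence updates. Then for every integer $U\ge n$ there is such a sequence with $\mathrm{OPT}_\varepsilon\le U$ on which the algorithm makes at least $Uh/4$ expected writes.*

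*Proof.* By Lemma 2, the regret is $\nu\|y/q-x\|^2$ for a constant $\nu>0$, where $x$ is the vector of observations. Put $\sigma^2=a\varepsilon/(8\nu h)$. Initially every $x_i$ is $1/2$.

Updates are grouped into rounds. In round $\tau=1,\dots,U$, variable $\tau\bmod n$ begins a *life*. A life has stages $l=1,\dots,h$, and stage $l$ lasts $a^l$ rounds. It therefore lasts at most $2a^h\le n$ rounds, and all lives end within $2U$ rounds. Each life has its own independent uniform signs $s_1,\dots,s_h$. Its stage $l$ begins with the update

$$x_i\leftarrow\frac12+\sigma\sum_{j\le l}s_ja^{-j/2}.$$

For large $n$ we have $2\sigma/\sqrt a\le1/2$, so these values lie in $[0,1]$.

The clairvoyant method writes the final MAP value at the start of each life, making at most $U$ writes. During stage $l$, its error $|y_i/q-x_i|$ is at most $2\sigma a^{-(l+1)/2}$. At any time, at most $a^l+1\le2a^l$ variables are in stage $l$. Its regret is thus at most $8\nu h\sigma^2/a=\varepsilon$.

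Now consider the online algorithm. Call a stage *surprising* if the new $x_i$ is at distance at least $\sigma a^{-l/2}$ from the value of $y_i/q$ held just before the update. The sign $s_l$ is independent of the past, so each of the $Uh$ stages is surprising with probability at least $1/2$.

Let $Z$ be the sum of $\|y/q-x\|^2$ over the ends of all rounds. Then

$$\mathbb EZ\le 2UC\varepsilon/\nu\le Uh\sigma^2/4.$$

A surprising stage either contains a write to its variable or contributes at least $a^l\cdot\sigma^2a^{-l}=\sigma^2$ to $Z$. The expected number of writes is therefore at least $Uh/2-Uh/4$. Some fixed choice of signs attains this average. □

Since $U$ is arbitrary, no additive term depending only on $n$ can absorb the logarithm.

### 4.2. Learning One Variable

Our algorithm gives each variable its own learner. In each round the learner plays $y\in[0,1]$. It then receives a continuous concave payoff $\gamma:[0,1]\to(-\infty,1]$ with $\gamma(y)=0$, which may depend on the play. Neither the slope of $\gamma$ nor its negative values are bounded. Playing an average of quantiles handles this.

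**Lemma 5.** *For integers $m\ge2$ and $N\ge1$, let $\Gamma=\{0,1/N,\dots,1\}$ and $\Lambda=m^2\ln(2m^3(N+1))$. There is a deterministic learner such that, for every $z\in\Gamma$, the payoffs $\gamma(z)$ over any $s$ consecutive rounds sum to at most $3s/m+\Lambda$. For quadratic payoffs, a round takes time $O(m\log(N+1))$.*

*Proof.* The learner keeps a distribution $p$ on $\Gamma$, initially the uniform distribution $p_0$. Put $\xi_0=0$ and $\xi_m=1$. For $0<j<m$, let $\xi_j$ be the least grid point with $p([0,\xi_j])\ge j/m$. The learner plays

$$y=\frac1{m-1}\sum_{j=1}^{m-1}\xi_j .$$

On receiving $\gamma$, it defines

$$\gamma_j=\max\Big\{-m,\ \max_{[\xi_{j-1},\xi_j]}\gamma\Big\},\qquad \bar\gamma(u)=\min\{\gamma_j:u\in[\xi_{j-1},\xi_j]\}.$$

Thus $\bar\gamma\ge\gamma$ and $-m\le\bar\gamma\le1$. It multiplies $p$ pointwise by $1+\bar\gamma/m^2$ and normalizes. It then replaces $p$ by $(p+m^{-3}p_0)/(1+m^{-3})$.

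We claim that $\sum_{j=1}^m\gamma_j\le1$. This is immediate if some $\gamma_j=-m$. Otherwise, choose an interval containing a maximizer of $\gamma$. On the intervals to its left the maximum is at the right endpoint, and on those to its right it is at the left endpoint. By concavity,

$$\sum_{j=1}^m\gamma_j\le1+\sum_{j=1}^{m-1}\gamma(\xi_j)\le1+(m-1)\gamma(y)=1.$$

The quantile function of $p$ maps $((j-1)/m,j/m]$ into $[\xi_{j-1},\xi_j]$. Hence $\mathbb E_p\bar\gamma\le1/m$, and the normalizer is at most $1+m^{-3}$.

Let $v=\bar\gamma(z)$. Since $(1-v)(v+m)\ge0$, we have $v^2\le m-(m-1)v$. Also, $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. So one round changes $\ln p(z)$ by at least

$$\frac v{m^2}-\frac{v^2}{m^4}-\frac2{m^3}\ \ge\ \mu v-\frac3{m^3},\qquad\text{where }\mu=\frac1{m^2}+\frac{m-1}{m^4}.$$

At all times, $1/(2m^3(N+1))\le p(z)\le1$. Summing over $s$ rounds gives $\mu\sum v\le3s/m^3+\Lambda/m^2$. The right side is positive and $\mu\ge m^{-2}$, which proves the bound.

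The function $\bar\gamma$ has $O(m)$ constant pieces. Store $p$ in a binary tree over $\Gamma$ with subtree sums, lazily propagated affine maps, and nodes allocated on demand. Each quantile query and each interval update then takes logarithmic time. □

### 4.3. Combining the Learners

Write $H$ and $R$ for the current objective and regret, and $P$ for the projected gradient step on $H$. Strong convexity lets us split the advantage of any competing state among the variables.

**Definition 5 (Payoff, Energy).** *At a state $y$, the payoff and energy of variable $i$ are*

$$\pi_i(u)=\partial_iH(y)\,(y_i-u)-\frac\alpha2(u-y_i)^2,\qquad E_i=\max_{u\in[0,1]}\pi_i(u)\ge0 .$$

The following estimates are standard in the analysis of proximal gradient methods (see Karimi et al., 2016).

**Lemma 6.** *Under Assumption 1, for all states $y$ and $z$,*

$$\sum_i\pi_i(z_i)\ge H(y)-H(z),\qquad R(y)\le\sum_iE_i\le Q\big(H(y)-H(Py)\big)\le QR(y).$$

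*Proof.* The first inequality is strong convexity, and taking $z=y^*$ gives $R(y)\le\sum_iE_i$.

The point $Py$ minimizes $\langle\nabla H(y),u-y\rangle+\frac\beta2\|u-y\|^2$ over the cube, and this expression is at least $H(u)-H(y)$. Let $v_i$ maximize $\pi_i$ on $[0,1]$. At $u=y+(v-y)/Q$, the expression equals $-\sum_iE_i/Q$. The last inequality holds because $H(Py)\ge H(y^*)$. □

It follows that $R(Py)\le(1-1/Q)R(y)$. Fix $\delta\in(0,1]$ and let $K=\lceil Q\ln(4/\delta)\rceil$. The computable estimate $\hat R(y)=H(y)-H(P^Ky)$ then satisfies

$$(1-\delta/4)R(y)\le\hat R(y)\le R(y). \tag{7}$$

The iterates of $P$ are scratch values and do not alter the stored state.

**Algorithm.** Set $m=\lceil36Q/\delta\rceil$ and $N=\lceil4nL/(\delta\varepsilon)\rceil$. Each variable $i$ has a learner from Lemma 5, whose current play is $y_i$. It also has a credit $c_i$ and an accumulated payoff function $G_i$, both initially zero. At time $0$ and after every update, repeat the following while $\hat R(y)>(1+\delta/2)\varepsilon$:

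1. Find the least $\tau\ge0$ such that $c_i+\tau E_i=1$ for some $i$.
2. For every $j$, add $\tau E_j$ to $c_j$ and $\tau\pi_j$ to $G_j$.
3. Choose one $i$ with $c_i=1$. Give $G_i$ to its learner, write the new play into $y_i$, and reset $c_i$ and $G_i$ to zero.

**Theorem 4.** *Suppose Assumption 1 holds, with arbitrary scopes and arbitrary updates. For every $\varepsilon>0$ and $\delta\in(0,1]$, the algorithm keeps regret $(1+\delta)\varepsilon$ and makes at most*

$$W=m^3\ln\big(2m^3(N+1)\big)\,(n+\mathrm{OPT}_\varepsilon)$$

*writes. If Assumption 2 also holds, its total time for $T$ updates is $O((T+W)\log(2nN))$, with a constant depending on $Q,\delta,d,k$.*

*Proof.* Step 1 is well defined because $\sum_iE_i\ge R(y)>0$. An *epoch* of variable $i$ is a block of iterations between resets of $c_i$. The value $y_i$ is fixed during an epoch. So $G_i$ is concave, $G_i(y_i)=0$ and $G_i\le c_i\le1$ on $[0,1]$, as the learner requires. When the loop stops, (7) gives

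$$R(y)\le\frac{1+\delta/2}{1-\delta/4}\,\varepsilon\le(1+\delta)\varepsilon.$$

Take a sequence of states attaining $\mathrm{OPT}_\varepsilon$ and round every coordinate down to $\Gamma$. This adds no writes and raises the regret by at most $nL/N\le\delta\varepsilon/4$. Write $z$ for the rounded state at the current time. For the first $I$ iterations of the whole run, define

$$X=\sum_{\text{iterations}}\tau\sum_i\pi_i(z_i).$$

*Lower bound on $X$.* In every iteration $R(y)>(1+\delta/2)\varepsilon$. Lemma 6 gives

$$\sum_i\pi_i(z_i)\ge R(y)-\Big(1+\frac\delta4\Big)\varepsilon\ge\frac\delta6R(y)\ge\frac6m\sum_iE_i .$$

Each iteration consumes one unit of credit, so the total credit issued is at least $I$. Hence $X\ge6I/m$.

*Upper bound on $X$.* For each $i$, split the iterations into maximal stretches on which $z_i$ is constant. There are at most $n+\mathrm{OPT}_\varepsilon$ stretches over all variables.

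Suppose a stretch contains $s$ completed epochs of its variable. These are consecutive rounds of one learner, so by Lemma 5 they contribute at most $3s/m+\Lambda$. At most two other epochs meet the stretch. Each contributes at most $1$, because $\pi_i\le E_i$ and an epoch receives at most one unit of credit. There are $I$ completed epochs in all, so

$$X\le\frac{3I}m+(\Lambda+2)(n+\mathrm{OPT}_\varepsilon).$$

The two bounds give $I\le\frac m3(\Lambda+2)(n+\mathrm{OPT}_\varepsilon)\le W$. This holds for every finite prefix of the run, so every loop terminates. Each iteration makes at most one write.

*Time.* Under Assumption 2, a write or an update changes $O(1)$ of the functions $\pi_j$. Keep a clock equal to the sum of all values of $\tau$. While $\pi_j$ is unchanged, $c_j$ and the coefficients of $G_j$ are affine in the clock. Step 2 can therefore be done lazily, and a heap of the clock values at which credits reach $1$ implements step 1.

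Each coordinate of $Py,\dots,P^Ky$ depends only on the model and state within distance $K$. These vectors and $\hat R$ can thus be maintained in constant time per write or update. Lemma 5 bounds the time for step 3. □

For fixed $\alpha,\beta,\varepsilon,\delta$ and $L\ge\beta\sqrt b$, Theorems 3 and 4 show that the optimal competitive ratio for writes is $\Theta(\log n)$. In sparse models, the algorithm's running time on every sequence is within $O(\log^2n)$ of that of any method that reads the updates and explicitly keeps regret $\varepsilon$.

We do not claim that this second logarithm is necessary. The constant in the time bound can be exponential in $Q$, because of the stopping test. By Lemma 6, using $\sum_iE_i/Q$ in place of $\hat R$ avoids this. The same proof then gives the same bound on writes, with regret at most $(1+\delta/2)Q\varepsilon$.

## 5. Probabilistic Soft Logic

PSL potentials have the form $w\max\{\ell(y),0\}^p$, with $\ell$ affine and $p\in\{1,2\}$ (Bach et al., 2017). Suppose all potentials are squared, weights and coefficients are bounded, and arities and the number of potentials per variable are bounded. Then Assumption 1 holds with constants independent of $n$. So Theorem 4 applies, and Theorem 2 applies to local updates.

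The hard instances are also PSL models, since $\ell^2=\max\{\ell,0\}^2+\max\{-\ell,0\}^2$. Definition 3 uses three arithmetic templates, for roots, leaves and groups. Their weights and coefficients do not depend on $n$ or $\varepsilon$.

A polynomial lower bound holds even for the usual logical rule of collective classification,

$$\mathrm{Link}(A,B)\wedge\mathrm{Label}(A)\rightarrow\mathrm{Label}(B). \tag{8}$$

**Proposition 1.** *Fix $\alpha,\varepsilon,\eta>0$. For suitable fixed weights on the squared rules (8) and $\mathrm{Leaf}(A)\to\neg\mathrm{Label}(A)$, keeping regret $\varepsilon$ on forests of degree three can require $\Omega(n^{1/2-\eta})$ amortized writes per evidence update.*

*Proof.* Take a complete binary tree of depth $r$ with symmetric links, and link its root to a node with observed label $x$. With weight $w/2$, rule (8) contributes $\frac w2(y_u-y_v)^2$ for each edge. Let $\rho\in(0,1/2)$ solve $1/\rho+2\rho=3+\alpha/w$, and give the leaf rule weight $w(1-\rho)$.

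The stationarity equation at depth $j$ is

$$\alpha y_j+w(y_j-y_{j-1})+2w(y_j-y_{j+1})=0,$$

with $y_{-1}=x$ and $y_{r+1}=\rho y_r$. It is solved by $y_j=x\rho^{j+1}$.

Apply Lemma 1 with $\ell=2^r$, $\Delta=\rho^{r+1}$ and the largest admissible $r$. This gives the exponent $\ln2/(2\ln(1/\rho))$, which tends to $1/2$ as $w\to\infty$. □

Dickens et al. (2021) assume squared potentials in order to obtain smoothness. Without that restriction, no sublinear bound is possible.

**Proposition 2.** *Fix $\alpha,\varepsilon>0$. There is a fixed PSL program with linear hinges such that, on a complete binary tree with $n$ nodes, keeping regret $\varepsilon$ requires more than $n/4$ writes whenever one observed value flips between $0$ and $1$.*

*Proof.* Let the tree have depth $r$, and put

$$V(y)=|y_{\rm root}-x|+\sum_{u\ne{\rm root}}\big|y_u-\tfrac12y_{{\rm parent}(u)}\big|,\qquad H=\frac\alpha2\|y\|^2+4(\alpha+\varepsilon)V.$$

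The reference state with value $x2^{-j}$ at depth $j$ has $H\le\alpha$. So every state of regret at most $\varepsilon$ has $V\le1/4$.

Consider the $\ell_1$ distance to the reference state, restricted to one level. From one level to the next, it grows by at most the terms of $V$ between them. On the leaves it is therefore at most $1/4$.

When $x$ flips, each unwritten leaf contributes at least $2^{-r}$ to the sum of the distances before and after. That sum is at most $1/2$. So at least half of the $2^r>n/2$ leaves are written. □

## 6. Related Work

Pujara et al. (2015) introduced budgeted online collective inference and bounded the error caused by holding some variables fixed. Dickens et al. (2021) added structural updates and proved stability and regret bounds for one transition between models. Neither paper determines the cost of a long sequence of updates. Sümer et al. (2011) study adaptive exact inference, and Feng et al. (2021) study dynamic inference by sampling, both for discrete models.

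Exponential decay of sensitivity is well established. Demko et al. (1984) obtained the Chebyshev rate for inverses of sparse matrices. Rebeschini and Tatikonda (2019), Brown et al. (2020) and Shin et al. (2022) prove decay for constrained problems, and the first two use it for local computation. Lemma 3 belongs to this line of work. Our addition is the exact amortized cost once truncation errors accumulate. The schedule in Theorem 2 is a binary counter in the manner of Bentley and Saxe (1980).

The closest dynamic lower bounds are those of Jayaram et al. (2024) for explicitly maintaining PageRank. They also count necessary output changes, under $\ell_1$ or multiplicative error. Banihashem et al. (2026) maintain nonlinear propagation on graphs in amortized time $O(1/\epsilon)$ under a degree-normalized coordinatewise error. Their analysis uses contraction in a weighted maximum norm, which Assumption 1 does not provide.

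The closest competitive result is that of Bhattacharya et al. (2023). They obtain a logarithmic ratio for $\ell_1$ movement under packing and covering constraints with slack. They also propose the goal of obtaining competitive recourse and small update time together. Theorem 4 achieves both for a different class, sparse well-conditioned convex objectives, and it counts changed coordinates. Work on switching costs in online convex optimization charges for squared distance moved (Goel et al., 2019), or for any change to the whole vector (Sherman & Koren, 2021; Mhaisen & Iosifidis, 2026). We know of no earlier logarithmic competitive bound for coordinate changes under general smooth, strongly convex objectives.

Our competitive algorithm draws on several known ideas. The learner combines the multiplicative update of Cesa-Bianchi et al. (2007) with fixed share (Herbster & Warmuth, 1998), and its use of quantiles is related to probabilistic bisection (Horstein, 1963). Blum and Burch (2000) used expert tracking to obtain competitive ratios. The credits resemble those of Landlord caching (Young, 2002).

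## 7. Conclusions and Future Work

We have determined two limits on online collective inference with explicit states and smooth, strongly convex objectives. In sparse models, the worst-case amortized cost is $\Theta((n/\varepsilon)^\theta)$ throughout the range (3). With fixed parameters and a little slack in the regret, not knowing the future costs a factor $\Theta(\log n)$ in writes.

Several questions remain. Theorem 2 is amortized, and we do not know whether its bound can be met at every update. We have not optimized the dependence of Theorem 4 on $Q/\delta$. Our lower bounds also do not cover systems that compute predictions only when queried.
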